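# Which Importance Weights Make an Interpolating Classifier Bayes Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Chatterji, Haque and Hashimoto showed that importance weights influence an interpolating linear classifier when the loss has a polynomial tail, and that cubed weights succeed on two well-separated clusters. We determine what such weights do on general distributions with label noise. If the loss decays as $z^{-\alpha}$ and the weights are $w$, then the classifier converges to the Bayes rule of the training distribution tilted by $w^{1/(\alpha+2)}$. The likelihood ratio raised to the power $\alpha+2$ therefore corrects the shift exactly, and essentially no other weighting rule does.

We prove this in two settings. The first is gradient flow on finite ReLU networks of any depth with a linear skip path, on inputs carrying small high-dimensional noise. All layers are trained, and the guarantee holds at arbitrarily late times. The second is any kernel for which least squares interpolation is consistent and the diagonal of the inverse Gram matrix stabilizes. We also bound the finite-sample error by that of least squares interpolation. As a consequence, an importance-weighted interpolator attains the minimax rate under label shift at every smoothness level, even with polylogarithmically many minority samples.

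## 1 Introduction

The classical case for importance weighting [25] is a consistency guarantee. Weight each example by the ratio $r$ of test density to training density, and a suitably regularized classifier approaches the Bayes rule of the test distribution. This guarantee is lost when the model interpolates its training data. Under exponentially-tailed losses the weights eventually stop mattering [5, 29].

Wang et al. [28] showed that a polynomial tail makes the weights matter again. For linear models, the tail $1/z$, and two sub-Gaussian clusters with vanishing Bayes error, they obtained small test error from weights of order $r^3$. Their experiments suggested that exponentiated weights also help neural networks. This leaves the central question open. *Can importance weighting make an interpolating classifier optimal for the test distribution, and if so, with which weights?*

We show that it can, and that the weights must be $r^{\alpha+2}$. To see where the exponent comes from, split the model into a part that generalizes and a part that memorizes. Consider an example on the decision boundary of the first part. Memorizing it with margin $v$ costs $v^2/2$ in norm and leaves a loss of $wv^{-\alpha}/\alpha$. The best margin is $v=w^{1/(\alpha+2)}$. The pull of this example on the generalizing part is the marginal cost of memorization, which is again $v$. So the example acts with weight $w^{1/(\alpha+2)}$.

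Our first result makes this rigorous for deep networks trained by gradient flow (Theorem 4.1). It assumes nothing about the conditional law of the label, and it does not assume that the flow converges or finds a global optimum.

Our second result proves the same law for kernels, by a reduction to least squares interpolation (Theorem 4.4). It makes no Gaussian or spectral assumption on the features. Both results also identify the correct multiplicative logit adjustment for the exponential loss (Corollary 4.5).

Finally, we give a finite-sample version of the reduction whose constants do not depend on the class imbalance (Theorem 4.6). It shows that interpolation costs nothing in the minimax rate under label shift (Theorem 4.7).

## 2 Related Work

The analysis of [28] has been sharpened and extended to other corrections in Gaussian mixture models [4, 14, 18]. Multiplicative logit adjustments are studied in [12, 15]. The exponent $1/(\alpha+2)$ appears in Lai and Muthukumar [13], who compute the training margins of the weighted classifier on orthogonal inputs. These works do not identify the limiting classifier on a general distribution.

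The view of interpolation as self-induced regularization is surveyed in [3]. Closest to our argument is Shamir [24]. He appends high-dimensional noise to an arbitrary low-dimensional distribution and shows that the linear maximum margin classifier asymptotically minimizes a squared hinge loss. We borrow that data model, and our effective loss reduces to his for exponential tails. Moreau envelopes also govern the Gaussian theory of Zhou et al. [30]. Our last step from an effective loss to the Bayes rule is a calibration argument in the sense of [2].

Least squares interpolation is inconsistent for the Laplace kernel in fixed dimension [23], but consistent for the spiky-smooth kernels of Haas et al. [11]. The objective $\sum_i(y_if(x_i))^{-\alpha}$ is that of distance weighted discrimination [19], whose consistency under explicit regularization is proved in [20].

For neural networks without distribution shift, benign overfitting is known for well-separated mixtures [10], and consistency is known in certain limits of infinite width and depth [22]. Lyu and Li [16] proved that a normalized margin increases under exponentially-tailed losses. Telgarsky [27] combined this with an analysis near initialization to show that gradient flow retains a margin controlled by the tangent kernel margin. We follow that plan, using the output scaling of [8]. Under label noise, however, we cannot afford to lose a constant factor. We use a normalization and an initialization for which the loss is $1+o(1)$.

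Chatterji et al. [7] proved that the minimax rate under label shift is $n_{\min}^{-1/3}$ for Lipschitz densities on an interval, and attained it by undersampling. Our lower bound is a routine extension of theirs. The new part is that an importance-weighted interpolator attains it.

## 3 Setting

The training pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\le n$, are drawn independently from $\mathsf P$, whose $x$-marginal is $\mu$. The test distribution is $\mathsf Q$, with $r=d\mathsf Q/d\mathsf P$.

The model sees an input $X$ consisting of $x$ and possibly a nuisance variable $\xi$. This variable is independent of $(x,y)$. Its law may depend on $n$ and is the same at training and test time. We write $\mathsf{Excess}[f]$ for the error of $\operatorname{sign}f(X)$ under $\mathsf Q$ minus the Bayes error of $\mathsf Q$.

For $0<\alpha<\infty$, let $\ell_\alpha$ be convex and strictly decreasing, with Lipschitz derivative, and equal to $z^{-\alpha}$ for $z\ge1$. Given a bounded weight function $w(x,y)\ge0$, the training loss and the *effective weight* are
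$$
\mathcal L(f)=\sum_{i=1}^n w_i\,\ell_\alpha(y_if(X_i)),\qquad \omega=w^{1/(\alpha+2)}.
$$

We use $\alpha=\infty$ for the exponential loss with weights $w>0$ and a bounded logit adjustment $\omega(x,y)$:
$$
\mathcal L(f)=\sum_{i=1}^n w_i\exp(-y_if(X_i)/\omega_i).
$$
Here the effective weight is $\omega$, whatever $w$ is. The ordinary exponential loss has $\omega\equiv1$. In both cases, examples with $\omega=0$ are discarded.

The Bayes rule of the tilted distribution proportional to $\omega\mathsf P$ is the sign of
$$
\eta_\omega(x)=\mathbb E_{\mathsf P}[\,y\,\omega(x,y)\mid x\,].
$$
We say that classifiers $f_n$ **learn the $\omega$-tilt** if, over the training run and a fresh input from $\mathsf P$,
$$
\mathbb P\big[\eta_\omega(x)\ne0\ \text{ and }\ f_n(X)\,\eta_\omega(x)\le0\big]\to0 .
$$

**Notation.** Define the convex function
$$
h_{x,y}(v)=\begin{cases}\omega^{\alpha+2}(yv)^{-\alpha}/\alpha&\text{if }\alpha<\infty\text{ and }yv>0,\\ 0&\text{if }\alpha=\infty\text{ and }yv\ge\omega,\\ +\infty&\text{otherwise,}\end{cases}
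$$
with $h_{x,y}\equiv0$ when $\omega(x,y)=0$. A subscript $i$ denotes evaluation at the $i$th example. Norms are Euclidean for vectors and operator norms for matrices, unless marked $F$ for Frobenius. Positive constants $c,C$ may change between lines and do not depend on $n$.

## 4 Theoretical Results

Sections 4.1 and 4.2 identify the limiting classifier for networks and for kernels. Section 4.3 deduces which weights are correct. Section 4.4 gives rates.

### 4.1 Deep Networks Trained by Gradient Flow

Let $X=(x,1,\xi)$ with $\xi\sim\mathsf N(0,\sigma^2I_p/p)$. Fix a depth $L\ge2$, and consider a ReLU network of width $M$ with a linear skip path:
$$
F(\theta;X)=\gamma_2\cdots\gamma_L\,(b\cdot X)+a\cdot H(X),\qquad H(X)=\operatorname{relu}(W_{L-1}\cdots\operatorname{relu}(W_1X)).
$$
Group the parameters into blocks $\theta_1=(b,a)$ and $\theta_l=(\gamma_l,W_{l-1})$ for $2\le l\le L$, each regarded as a vector.

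All parameters follow gradient flow on $\mathcal L(\Gamma F)$, where $\Gamma$ is a fixed output multiplier. By gradient flow we mean any measurably chosen solution of the Clarke differential inclusion on $[0,\infty)$.

**Assumptions.** The support of $\mu$ is bounded, and $w$ and $\omega$ lie between positive constants. As $n\to\infty$:

1. $p/n\to\infty$, $M\to\infty$, and $\delta:=(\sigma^2pM^{L-2}/n)^{1/(2L)}\to0$.
2. Either $M\le n^{1/3}$, or $L=2$ and $\sigma\ge n^{-1/(2d)}$.
3. $\Gamma\ge(\sqrt n/\sigma)^{4+4/\alpha}$.

We initialize $\theta_1=0$ and $\gamma_l=1$. The entries of the matrices are independent centered Gaussians, with variance $\delta^2/(Mp)$ in $W_1$ and $\delta^2/M^2$ in the others. This initialization is rotation invariant, so it does not reveal which input coordinates carry the signal. Let $T$ be the first time at which $\|\theta_1\|=\Gamma^{-1/2}$.

**Theorem 4.1.** *Let $0<\alpha\le\infty$ and make the assumptions above. With probability tending to one, $T$ is finite, the network classifies every training example correctly at all times $t\ge T$, and $\|\theta_l(t)\|\to\infty$ as $t\to\infty$ for every $l$. Moreover, for any times $t_n\ge T$, which may depend on the training run, the networks $F(\theta(t_n);\cdot)$ learn the $\omega$-tilt.*

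The proof is in Appendix B. For $L=2$ one may take $p\asymp n\log n$, $\sigma=1/\log n$ and any $M\to\infty$. For general $L$ one may take $p\asymp n\log n$, $M=\lfloor n^{1/3}\rfloor$ and $\sigma=n^{-L/6}$.

There is no upper bound on $t_n$, so the theorem continues to apply after the parameters have left every neighborhood of their initialization. The proof shows that by time $T$ the ratio of a smoothed margin to $\prod_l\|\theta_l\|$ is nearly optimal. This ratio never decreases afterwards, and every network with such a ratio predicts the tilted Bayes rule.

### 4.2 Kernel Classifiers

Let $\Phi_n$ map inputs into a Hilbert space, and define $\hat f_n=\hat\theta\cdot\Phi_n$ by
$$
\hat\theta=\arg\min_\theta\ \tfrac12\|\theta\|^2+\sum_{i=1}^nh_i(\theta\cdot\Phi_n(X_i)).\tag{1}
$$
On separable data, gradient descent on the *unregularized* loss $\mathcal L$, with small steps, converges in direction to $\hat\theta$. For $\alpha<\infty$, the limit minimizes $\sum_iw_i(y_i\theta\cdot\Phi_n(X_i))^{-\alpha}$ over unit vectors with positive margins [28, Section 4.1], and this is the direction of (1) by homogeneity. For $\alpha=\infty$, the limit is the maximum margin direction of the vectors $y_i\Phi_n(X_i)/\omega_i$ [26, 29, 12]. Rescaling $\Phi_n$ does not change the classifier, so the features may be normalized freely.

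Draw $m$ inputs, let $K$ be their Gram matrix, and put
$$
G=K^{-1},\qquad S_{ij}=-G_{ij}/G_{ii}\quad(j\ne i),\qquad S_{ii}=0.
$$
Write $S_i$ for the $i$th row of $S$. The minimum-norm interpolant of the responses $(v_j)_{j\ne i}$ predicts $S_i\cdot v$ at $X_i$.

**Definition 4.2.** The maps $\Phi_n$ are *benign* for $\mu$ if there is a function $\lambda(x)$, lying between positive constants, such that the following holds for both $m=n$ and $m=2n$. The matrix $K$ is invertible with probability tending to one, and in probability:

- **(B1)** $\|S_1\|\to0$;
- **(B2)** $m^{-1}\sum_{i,j}g(x_i)G_{ij}g(x_j)\to0$ for every bounded measurable $g$;
- **(B3)** $m^{-1}\sum_i|G_{ii}-\lambda(x_i)|\to0$.

These conditions say that noise in the responses is averaged out, that fixed functions are cheap to fit, and that the cost of memorizing one point stabilizes. They do not involve the labels, the loss or the weights.

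**Proposition 4.3.** *The features are benign in each of the following cases.*

*(a) For $m\in\{n,2n\}$, the matrix $K$ is almost surely invertible and $\mathbb E(G_{11}-\lambda(x_1))^2\to0$. In addition, for every bounded $g$, minimum-norm interpolation of $m-1$ responses $g(x_i)\pm1$, with independent fair signs, estimates $g$ consistently in mean square.*

*(b) The law $\mu$ is arbitrary, $\xi$ is uniform on the unit sphere of $\mathbb R^p$ with $p/(n^2\log n)\to\infty$, and the kernel is $e^{-\|X-X'\|^2}$.*

*(c) There is no nuisance variable, $\mu$ has a bounded density, and the kernel is the spiky-smooth kernel $e^{-\|x-x'\|^2}+e^{-n^4\|x-x'\|}$.*

**Theorem 4.4.** *Suppose that the features are benign for $\mu$. For every conditional law of the label, every $0<\alpha\le\infty$ and every bounded $\omega\ge0$, the classifiers $\hat f_n$ learn the $\omega$-tilt.*

Both statements are proved in Appendix C. Taking $\alpha=\infty$ and $\omega\equiv1$ shows in particular that the hard-margin support vector machine is Bayes consistent for $\mathsf P$ whenever the features are benign.

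### 4.3 The Correct Weights

**Corollary 4.5.** *Consider the setting of Theorem 4.1 or Theorem 4.4.*

*(a) If $\omega(x,y)=s(x)\,r(x,y)$ for a positive function $s$, then $\mathbb E\,\mathsf{Excess}\to0$.*

*(b) Suppose that $\mu$ has no atoms and that $\omega=\chi(r)$ for a rule $\chi:(0,\infty)\to(0,\infty)$. If $\chi(t)/t$ is not constant on $t\neq1$, then there is a label shift problem with training marginal $\mu$ on which $\liminf_n\mathbb E\,\mathsf{Excess}>0$.*

The proof is in Appendix D. Thus a polynomial tail requires $w\propto r^{\alpha+2}$, and an exponential tail requires dividing the logits by $r$. For kernels, the choice $s(x)=1/(1+r(x,1)+r(x,-1))$ makes $\omega$ bounded, so part (a) covers every $\mathsf Q\ll\mathsf P$. For networks, a similar normalization covers every shift for which $r(x,1)/r(x,-1)$ lies between positive constants.

As an example, take $\alpha=1$, a training class ratio of $1000:1$ and a balanced test set. Unbiased weights produce the classifier that is optimal for a ratio of $100:1$. Cubed weights produce the optimal classifier for the test set. The constant matters as well: doubling the minority weight, which the theorem of [28] permits, moves the likelihood ratio threshold by a factor $2^{1/3}$.

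### 4.4 Finite-Sample Bounds and Minimax Optimality

Let $\alpha<\infty$, and define $\psi(t)>0$ by $t=\psi^{-1/(\alpha+1)}-\psi$. The function $\psi$ is smooth with $\psi'<0$, decreases from $\infty$ to $0$, and has $\psi(0)=1$. Suppose that for some $B\ge1$ and all $x,y$,
$$
\omega(x,y)\ge1/B,\qquad \mathsf P(y\mid x)\,\omega(x,y)\ge1/B,\qquad\mathbb E[\omega\mid x]\le B.\tag{2}
$$
These conditions allow a rare label to have an arbitrarily large weight. Define $f^*(x)$ and the *pseudo-response* $v^*$ by
$$
\mathbb E\big[y\omega\,\psi(yf^*(x)/\omega)\mid x\big]=0,\qquad v^*(x,y)=f^*(x)+y\omega\,\psi(yf^*(x)/\omega).\tag{3}
$$
The root $f^*(x)$ is unique and has the sign of $\eta_\omega(x)$. Also $\mathbb E[v^*\mid x]=f^*(x)$, so $v^*$ defines an ordinary regression problem.

For any feature map and $m=n+1$ examples, put
$$
\zeta_i=S_i\cdot v^*-f^*(x_i),\qquad \mathcal E=\sum_{i=1}^m\Big(\zeta_i^2+\|S_i\|^2+\omega_i^2(G_{ii}-1)^2\Big).
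$$
Here $\zeta_i$ is the leave-one-out error of least squares interpolation on that regression problem.

**Theorem 4.6.** *Assume (2). There are constants $c,C$, depending only on $\alpha$ and $B$, such that the following holds. Let $\Omega$ be any event on which $K$ is invertible and $|\zeta_i|+\omega_i|G_{ii}-1|\le c$ for all $i$. Then*
$$
\mathbb E\min\{1,(\hat f_n(X)-f^*(x))^2\}\le\frac Cm\,\mathbb E[\mathcal E\,1_\Omega]+2\,\mathbb P(\Omega^c).
$$
*If $\omega=r$, then $(\mathbb E\,\mathsf{Excess}[\hat f_n])^2$ is at most $C$ times the left side.*

The proof, in Appendix E, rests on a deterministic leave-one-out inequality.

We apply the theorem to label shift. Let $\mathsf P(y=-1)=\pi\le1/2$, let $\mathsf Q$ be balanced, and put $n_{\min}=\pi n$. Fix $\beta>0$ and $B\ge2$. Let $\mathcal P$ consist of the problems whose class densities $p_\pm$ on $[0,1]^d$ take values in $[1/B,B]$ and have $\beta$-Hölder norm at most $B$.

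**Theorem 4.7.** *Let $\alpha<\infty$ and $n_{\min}\ge\max\{1,(\log n)^{2+d/\beta}\}$. There is an explicit kernel such that $\hat f_n$, trained with $w=r^{\alpha+2}$, interpolates almost surely and satisfies*
$$
\sup_{\mathcal P}\mathbb E\,\mathsf{Excess}[\hat f_n]\le C\,n_{\min}^{-\beta/(2\beta+d)}.
$$
*Every learning algorithm has worst-case expected excess error at least $c\,n_{\min}^{-\beta/(2\beta+d)}$ on $\mathcal P$. The constants depend only on $\alpha,\beta,d,B$.*

The proof is in Appendix F.

## 5 Conclusion

In the models studied here, importance weighting keeps its classical guarantee under interpolation once the weights are raised to the power $\alpha+2$. The exponent is determined by the tail of the loss and the quadratic cost of memorization. It does not depend on the distribution, the kernel or the depth.

Our network theorem uses continuous time, a skip path, small nuisance coordinates and a particular initialization scale. We have not proved it for plain networks with standard initialization. That case and multiclass classification remain open.

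## Appendix A. A Criterion for Learning the Tilt

Fix a function $\lambda(x)$ lying between positive constants. Define the effective loss and its conditional risk by
$$
\varphi_{x,y}(t)=\min_v\Big\{\tfrac12\lambda(x)(v-t)^2+h_{x,y}(v)\Big\},\qquad R_x(t)=\mathbb E[\varphi_{x,y}(t)\mid x],
$$
and put $R^*=\mathbb E\inf_tR_x(t)$.

As a Moreau envelope, $\varphi_{x,y}$ is convex and continuously differentiable, with derivative $\lambda(x)(t-v)$ at the minimizing $v$. It is nonnegative, nonincreasing in $yt$, and bounded uniformly in $(x,y)$ for bounded $t$. At $t=0$ the minimizer is $v=y\omega\lambda^{-1/(\alpha+2)}$. Therefore
$$
R_x'(0)=-\lambda(x)^{1-1/(\alpha+2)}\,\eta_\omega(x).\tag{4}
$$

**Lemma A.1.** *For every $\varepsilon>0$ there are bounded measurable functions $g(x)$ and $\bar v(x,y)$ such that $h_{x,y}(\bar v)$ is bounded and*
$$
\mathbb E\big[\tfrac12\lambda(\bar v-g)^2+h_{x,y}(\bar v)\big]\le R^*+\varepsilon .
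$$
*If $\inf\omega>0$, then $\inf y\bar v>0$.*

*Proof.* Let $g(x)$ be the first rational in a fixed enumeration that minimizes $R_x$ to within $\varepsilon/2$. Reset $g$ to zero wherever $|g|$ exceeds a large constant. Since $R_x(0)$ is bounded, this costs at most $\varepsilon/2$. Let $\bar v$ be the minimizer defining $\varphi_{x,y}(g(x))$. Both terms in that minimum are bounded, which gives the remaining claims. ∎

The pseudo-dimension of $U\subset\mathbb R^{2n}$ is the VC dimension of the sets $\{(i,t):u_i\ge t\}$, $u\in U$. For a subspace it is at most the dimension.

**Lemma A.2.** *Draw $2n$ examples, and train $f_n$ on the first $n$. Suppose that for every $\varepsilon>0$ there are nonempty sets $U_n\subset\mathbb R^{2n}$, events $E_n$ with $\mathbb P(E_n)\to1$, and positive random multiples $f$ of $f_n$, such that:*

*(i) $U_n$ depends only on $X_1,\dots,X_{2n}$, is equivariant under their permutations, and has pseudo-dimension $o_{\mathbb P}(n)$;*

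*(ii) $\limsup_n n^{-1}\mathbb E[V_n1_{E_n}]\le R^*+\varepsilon$, where*
$$
V_n=\inf_{u\in U_n}\frac12\sum_{i=1}^{2n}\lambda(x_i)(f(X_i)-u_i)^2+\sum_{i=1}^nh_i(f(X_i)).
$$
*Then the classifiers $f_n$ learn the $\omega$-tilt.*

*Proof.* Fix a truncation level $\tau$. Put $\varphi^\tau=\min\{\varphi,\tau\}$ and $R^\tau_x(t)=\mathbb E[\varphi^\tau_{x,y}(t)\mid x]$. We first show that
$$
Z_n:=\sup_{u\in U_n}\Big|\frac1n\sum_{i=1}^n\big(\varphi^\tau_{x_i,y_i}(u_i)-R^\tau_{x_{n+i}}(u_{n+i})\big)\Big|\to0\quad\text{in mean}.\tag{5}
$$

Generate the data by drawing $2n$ inputs, swapping each pair $(i,n+i)$ with probability $1/2$, and then drawing the labels. Condition on the inputs before the swaps. By (i), $U_n$ is then a fixed set of assignments of values to these inputs. For each assignment, the summands in (5) are independent, centered and bounded by $\tau$.

Round $\varphi^\tau$ down to a multiple of $\epsilon>0$, also inside $R^\tau$. This keeps the summands centered and changes each by at most $2\epsilon$. By monotonicity, the rounded values at all inputs and both labels are determined by $O(n\tau/\epsilon)$ comparisons of coordinates of $u$ with fixed thresholds. Sauer's lemma leaves $\exp(o_{\mathbb P}(n))$ possible arrays of rounded values. Hoeffding's inequality and a union bound now prove (5), since $\epsilon$ is arbitrary and $Z_n\le\tau$.

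Next define
$$
A_\tau(x)=\inf_uR^\tau_x(u),\qquad A'_\tau(x)=\inf_{u,\ v:\ v\eta_\omega(x)\le0}\Big\{R_x^\tau(u)+\tfrac12\lambda(x)(v-u)^2\Big\}.
$$
We have $0\le A_\tau\le A'_\tau\le R_x(0)\le C$. For a given $u$, the training terms of $V_n$ sum to at least $\sum_{i\le n}\varphi^\tau_{x_i,y_i}(u_i)$. Transferring this sum to the held-out points gives
$$
\frac{V_n}n\ge\frac1n\sum_{i>n}\Big(A_\tau(x_i)+(A'_\tau-A_\tau)(x_i)\,1\{f_n(X_i)\eta_\omega(x_i)\le0\}\Big)-Z_n.
$$
The right side is bounded. Taking expectations, using (ii), and letting $\varepsilon\to0$ yields
$$
\limsup_n\mathbb E\big[(A'_\tau-A_\tau)(x)\,1\{f_n(X)\eta_\omega(x)\le0\}\big]\le R^*-\mathbb EA_\tau .\tag{6}
$$

Let $p_x$ be the smallest positive label probability at $x$. Then $R_x^\tau\ge\min\{R_x,\tau p_x\}$. Hence, for each $x$, both $A_\tau(x)$ and $A'_\tau(x)$ equal their untruncated versions once $\tau$ is large. By bounded convergence, (6) holds with $\tau=\infty$ and right side zero.

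It remains to show that $A'_\infty(x)>A_\infty(x)$ when $\eta_\omega(x)\ne0$. Say $\eta_\omega(x)>0$. By (4), $R_x'(t_0)<0$ for some $t_0>0$. If $u\le t_0$, then $R_x(u)\ge R_x(t_0)>A_\infty(x)$. If $u>t_0$ and $v\le0$, the quadratic term is at least $\lambda(x)t_0^2/2$. The other sign is symmetric. ∎

## Appendix B. Proof of Theorem 4.1

Take $\lambda\equiv1$, fix $\varepsilon>0$, and let $g,\bar v$ come from Lemma A.1. Constants in this appendix may depend on these choices. Put
$$
\kappa=\sqrt n/\sigma,\qquad D=\Gamma^{-1/2},\qquad N(\theta)=\prod_{l=1}^L\|\theta_l\|.
$$
Assumption 1 forces $\sigma\to0$. So, by Assumption 3, $D\le\kappa^{-2}n^{-1/\alpha}$ for large $n$.

Let $\Xi$ have rows $\xi_1,\dots,\xi_{2n}$. Since $p/n\to\infty$, all its singular values are $\sigma(1+o_{\mathbb P}(1))$. Also $\|W_l(0)\|_F=o_{\mathbb P}(1)$. We work on events of probability tending to one on which these estimates hold. In particular, $\|X_i\|\le C$, and $\|\theta_l(0)\|=1+o(1)$ for $l\ge2$.

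Write $F(\theta(t);X)=\theta_1(t)\cdot\Phi_t(X)$, where $\Phi_t(X)=(\gamma_2\cdots\gamma_LX,\,H(X))$ depends only on the other blocks. We first construct a comparison vector.

**Lemma B.1.** *With probability tending to one there is a vector $\vartheta$ with $\vartheta\cdot\Phi_0(X_i)=\bar v_i$ for all $i\le n$, and*
$$
\sigma^2\|\vartheta\|^2/n\le\mathbb E(\bar v-g)^2+\varepsilon .
$$

*Proof.* Consider the functions $\tilde g(x)=\mathbb E_z[\nu(z)\operatorname{relu}(z\cdot(x,1))]$, with $z$ standard Gaussian and $\nu$ bounded. They are dense in $L^2(\mu)$. Indeed, a function orthogonal to all of them is orthogonal to every ReLU unit, by continuity in $z$, and so vanishes by universal approximation. Choose $\nu$ with $\mathbb E(\bar v-\tilde g)^2\le\mathbb E(\bar v-g)^2+\varepsilon/2$.

Let $Z_l$ be $W_l(0)$ rescaled to have standard Gaussian entries. Let $z_k$ consist of the first $d+1$ entries of row $k$ of $Z_1$. Define
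$$
\hat H_0=X,\quad\hat H_l=M^{-1/2}\operatorname{relu}(Z_l\hat H_{l-1}),\quad u_1=M^{-1/2}(\nu(z_k))_{k\le M},\quad u_l=2M^{-1/2}Z_lu_{l-1}.
$$
The norms of these vectors have bounded fourth moments.

Given $X$, the variable $u_1\cdot\hat H_1$ has mean within $C\|\xi\|$ of $\tilde g(x)$ and variance at most $C\|X\|^2/M$. For $l\ge2$, use the identity $\mathbb E[(z\cdot u)\operatorname{relu}(z\cdot v)]=u\cdot v/2$. Given $X$ and the earlier layers, $u_l\cdot\hat H_l$ has mean $u_{l-1}\cdot\hat H_{l-1}$ and variance at most $12\|u_{l-1}\|^2\|\hat H_{l-1}\|^2/M$. Hence $\hat g(X):=u_{L-1}\cdot\hat H_{L-1}$ converges to $\tilde g(x)$ in mean square.

At initialization, $H=\delta^{L-1}(pM^{L-2})^{-1/2}\hat H_{L-1}$. So $\hat g=\bar a\cdot H$ for a vector $\bar a$ with
$$
\sigma^2\|\bar a\|^2/n=\delta^2\|u_{L-1}\|^2=o_{\mathbb P}(1).
$$
Let $\bar b$ be the shortest vector supported on the nuisance coordinates with $\bar b\cdot X_i=\bar v_i-\hat g(X_i)$ for $i\le n$. Then
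$$
\sigma^2\|\bar b\|^2\le(1+o_{\mathbb P}(1))\sum_{i\le n}(\bar v_i-\hat g(X_i))^2.
$$
Take $\vartheta=(\bar b,\bar a)$, and apply Markov's inequality to $\hat g-\tilde g$ and the law of large numbers to $\bar v-\tilde g$. ∎

The next lemma shows that the flow does as well as $\vartheta$ at all times after $T$.

**Lemma B.2.** *With probability tending to one, $T<\infty$, every block norm diverges, and for each $t\ge T$ there is $\mathfrak m(t)>0$ with*
$$
\frac{N(\theta(t))}{\mathfrak m(t)}\le(1+o(1))\|\vartheta\|,\qquad\sum_{i\le n}h_i\Big(\frac{F(\theta(t);X_i)}{\mathfrak m(t)}\Big)\le\sum_{i\le n}h_i(\bar v_i).
$$
*The term $o(1)$ does not depend on $t$.*

*Proof.* Put $F_i=F(\theta;X_i)$. For almost every $t$, the flow has the form $\dot\theta=\sum_iq_iy_ig_i$. Here $q_i>0$ is minus the derivative of the loss with respect to $y_iF_i$, and $g_i$ is a Clarke subgradient of $F_i$.

Each $F_i$ is locally Lipschitz and semialgebraic, so $\dot F_i=g_i\cdot\dot\theta$ almost everywhere [9, Theorem 5.8]. In particular, the loss is nonincreasing. The first block of $g_i$ is $\Phi_t(X_i)$, and block $l$ of $g_i$ has inner product $F_i$ with $\theta_l$. These two identities hold at points of differentiability, by linearity in $\theta_1$ and homogeneity in each block. They pass to limits and convex hulls.

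*Step 1: the features barely move before $T$.* Let $t_*$ be the first time at which $\sum_{l\ge2}\|\theta_l(t)-\theta_l(0)\|=\kappa^{-2}$. For $t\le\min\{T,t_*\}$ we have $\|\Phi_t(X_i)-\Phi_0(X_i)\|\le C\kappa^{-2}$. Since $\|\vartheta\|\le C\kappa$ and $y_i\bar v_i\ge c$,
$$
\vartheta\cdot\Phi_t(X_i)/\bar v_i\ge1-C/\kappa.\tag{7}
$$
Thus $\vartheta\cdot\dot\theta_1\ge c\sum_iq_i$, and so $\int_0^t\sum_iq_i\le C\kappa D$.

For $l\ge2$ we have $\|\dot\theta_l\|\le CD\sum_iq_i$. These blocks therefore move by at most $C\kappa D^2\le C\kappa^{-3}$. The parameters are bounded on this interval, so for fixed $n$ the sum $\sum_iq_i$ is bounded below on it. Hence the interval is finite, and $T<t_*$. It follows that (7) holds on $[0,T]$ and that $N(\theta(T))=(1+o(1))D$.

*Step 2: the flow reaches the tail of the loss early.* If $\alpha=\infty$, put $t_1=0$. Otherwise let $w_0=\inf w$ and $\vartheta'=Cn^{1/\alpha}\vartheta/\Gamma$, with $C$ large. By (7), the weights $\vartheta'$ have loss at most $w_0$ with the features $\Phi_t$, for every $t\le T$.

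The loss is convex in $\theta_1$. So $\|\theta_1-\vartheta'\|$ is nonincreasing as long as $t\le T$ and the loss exceeds $w_0$. During that period,
$$
\|\theta_1\|\le2\|\vartheta'\|\le Cn^{1/\alpha}\kappa D^2\le CD/\kappa.
$$
Hence the loss is at most $w_0$ at some time $t_1<T$ with $\|\theta_1(t_1)\|=o(D)$. From then on, $\Gamma y_iF_i\ge1$ for every $i$.

*Step 3: a smoothed margin.* For $z\in\mathbb R^n$ define
$$
\mathfrak m(z)=\Big(\frac{\sum_ih_i(z_i)}{\sum_ih_i(\bar v_i)}\Big)^{-1/\alpha}\quad(\alpha<\infty),\qquad
\mathfrak m(z)=-\frac1\Gamma\log\sum_iw_ie^{-\Gamma y_iz_i/\omega_i}\quad(\alpha=\infty).
$$
In the first case we restrict to $y_iz_i>0$. In the second we assume $w_i\ge1$, which only rescales time. This function has three properties:

- (M1) $\nabla\mathfrak m(z)\cdot z\ge\mathfrak m(z)$;
- (M2) $\nabla\mathfrak m(z)\cdot z'\ge\min_iz'_i/\bar v_i$ whenever that minimum is positive;
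- (M3) $\sum_ih_i(z_i/\mathfrak m(z))\le\sum_ih_i(\bar v_i)$ whenever $\mathfrak m(z)>0$.

For $\alpha<\infty$, $\mathfrak m$ is a multiple of a power mean of negative order. It is concave, homogeneous of degree one and increasing in each $y_iz_i$, with $\mathfrak m(\bar v)=1$. So (M1) and (M3) are equalities, and $\nabla\mathfrak m(z)\cdot z'\ge\mathfrak m(z')$ gives (M2).

For $\alpha=\infty$, the product $\nabla\mathfrak m(z)\cdot z'$ is a convex combination of the numbers $y_iz'_i/\omega_i$. The properties follow from this, from $\mathfrak m(z)\le\min_iy_iz_i/\omega_i$, and from $y_i\bar v_i\ge\omega_i$.

Put $\mathfrak m(t)=\mathfrak m(F_1,\dots,F_n)$. For $t\ge t_1$ the loss is a constant times $\mathfrak m^{-\alpha}$, or equals $e^{-\Gamma\mathfrak m}$. Hence there is a factor $s(t)>0$, continuous as a function of $\mathfrak m(t)$, with
$$
\dot\theta=s\sum_i(\partial_i\mathfrak m)\,g_i,\qquad\dot{\mathfrak m}=\|\dot\theta\|^2/s.
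$$

On $[t_1,T]$, (M2) and (7) give $\vartheta\cdot\dot\theta_1/s\ge1-C/\kappa$. Consequently
$$
\dot{\mathfrak m}\ge\|\dot\theta_1\|^2/s\ge(1-C/\kappa)\|\dot\theta_1\|/\|\vartheta\|.
$$
In both cases $\mathfrak m(t_1)\ge-CD^2\log n=-o(D/\kappa)$. Integrating gives $\mathfrak m(T)\ge(1-o(1))D/\|\vartheta\|$. This is the first claimed inequality at $t=T$.

*Step 4: all later times.* For $t\ge T$, put $\varrho=\sum_i(\partial_i\mathfrak m)F_i$. By (M1), $\varrho\ge\mathfrak m>0$. Since $\theta_l\cdot\dot\theta_l=s\varrho$ for every $l$, Cauchy–Schwarz gives
$$
\dot{\mathfrak m}\ge\sum_l\frac{s\varrho^2}{\|\theta_l\|^2}\ge\mathfrak m\sum_l\frac{s\varrho}{\|\theta_l\|^2}=\mathfrak m\,\frac{d}{dt}\log N.
$$
So $N/\mathfrak m$ is nonincreasing, which proves the first inequality for all $t\ge T$. The second is (M3).

Finally, all the squared block norms have the same positive derivative $2s\varrho$. If they stayed bounded, $\mathfrak m$ would stay in a compact subset of $(0,\infty)$, and this derivative would be bounded below. Hence they diverge. ∎

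**Proof of Theorem 4.1.** Lemma B.2 gives the first assertions, since finiteness of $h_i$ forces a positive margin. Put $f=F(\theta(t_n);\cdot)/\mathfrak m(t_n)$ and $u_i=f((x_i,1,0))$ for $i\le2n$.

The ReLU is 1-Lipschitz, and $\sum_i\|W_1(0,0,\xi_i)\|^2\le\|W_1\|_F^2\|\Xi\|^2$. Therefore
$$
\Big(\sum_{i\le2n}(f(X_i)-u_i)^2\Big)^{1/2}\le\frac{\|\Xi\|}{\mathfrak m}\Big(\|b\|\prod_{l=2}^L|\gamma_l|+\|a\|\prod_{l=1}^{L-1}\|W_l\|_F\Big)\le\frac{\|\Xi\|N}{\mathfrak m},
$$
where the last step is Cauchy–Schwarz. The right side is at most $(1+o(1))\sigma\|\vartheta\|$. Lemmas A.1, B.1 and B.2 and the law of large numbers now give, with probability tending to one,
$$
\frac12\sum_{i\le2n}(f(X_i)-u_i)^2+\sum_{i\le n}h_i(f(X_i))\le n(R^*+2\varepsilon).\tag{8}
$$

We use the fact that ReLU networks of fixed depth with $k$ parameters have pseudo-dimension $O(k\log k)$ [1]. Suppose first that $M\le n^{1/3}$. Let $U_n$ consist of all vectors $(F(\theta;(x_i,1,0)))_{i\le2n}$. Only $O(M^2)$ parameters affect these values, so the pseudo-dimension is $o(n)$. Since $u\in U_n$, Lemma A.2 applies.

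Suppose instead that $L=2$ and $\sigma\ge n^{-1/(2d)}$. The function $f((x,1,0))$ is an affine function plus a combination of ReLU units with unit weight vectors. Its coefficients have total absolute value $V\le N/\mathfrak m\le C\kappa$.

We sparsify it by stratified sampling, following Makovoz [17]. Put $k=\lceil n/\log^2n\rceil$. Split the units into at most $k$ groups, each having coefficients of one sign and weight vectors within distance $Ck^{-1/d}$ of one another. From a group of total mass $V_j$, sample $\lceil kV_j/V\rceil$ units in proportion to their mass, and form the unbiased estimate of that group's sum.

This uses at most $2k$ units. At each $x_i$ its variance is at most
$$
CV^2k^{-1-2/d}\le C\sigma^{-2}n^{-2/d}(\log n)^{2+4/d}\to0.
$$
So $u$ is within distance $o(\sqrt n)$ of the set $U_n$ of value vectors of affine functions plus $2k$ ReLU units. This set has pseudo-dimension $O(k\log k)=o(n)$. Inequality (8) holds for one of its members with $3\varepsilon$ in place of $2\varepsilon$, and Lemma A.2 applies again. ∎

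## Appendix C. Proofs of Proposition 4.3 and Theorem 4.4

We identify a function of $x$ with its vector of values on the sample.

**Proof of Proposition 4.3.** In case (a), the mean squared error equals $\mathbb E(g_1-S_1\cdot g)^2+\mathbb E\|S_1\|^2$. Both terms therefore vanish, which gives (B1). By exchangeability and Cauchy–Schwarz,
$$
\mathbb E[g^\top Gg]/m=\mathbb E[g_1G_{11}(g_1-S_1\cdot g)]\to0.
$$
Since $G$ is positive definite, this gives (B2). Markov's inequality gives (B3).

In cases (b) and (c), we have $K=K_0+I/\lambda+E$. Here $K_0$ is the Gram matrix of a fixed multiple of $e^{-\|x-x'\|^2}$, the number $\lambda$ is constant, and $\|E\|\to0$ in probability. In (b), take $1/\lambda=1-e^{-2}$ and use $\max_{i\ne j}|\xi_i\cdot\xi_j|=O_{\mathbb P}(\sqrt{\log n/p})$. In (c), take $\lambda=1$ and note that the points are $n^{-3}$-separated with probability tending to one. Thus $\|G-G_0\|\to0$ in probability, where $G_0=(K_0+I/\lambda)^{-1}\preceq\lambda I$.

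Truncate an orthonormal expansion of the fixed Gaussian feature map after $\lfloor\sqrt n\rfloor$ coordinates. This writes $K_0$ as a sum of two positive semidefinite matrices, one of rank $o(n)$ and one of trace $o_{\mathbb P}(n)$. An eigenvalue $\nu$ of $K_0$ gives an eigenvalue of $\lambda I-G_0$ in $[0,\min\{\lambda,\lambda^2\nu\}]$. Hence $\|G-\lambda I\|_F^2=o_{\mathbb P}(n)$. This implies (B3) and, by exchangeability, (B1).

If $g$ lies in the reproducing kernel Hilbert space of the Gaussian kernel, then $g^\top G_0g=O(1)$. That space is dense in $L^2(\mu)$, and $\|G\|\le\lambda+o_{\mathbb P}(1)$. So (B2) holds for every bounded $g$. ∎

**Proof of Theorem 4.4.** Fix $\varepsilon\in(0,1)$, and let $J_n$ be the minimum in (1).

We first bound $J_n$ from above, using the matrix $G$ of the $n$ training inputs. Take $g,\bar v$ from Lemma A.1 and put $\bar g=\mathbb E[\bar v\mid x]$. Interpolating the values $\bar v_i$ shows that $J_n\le\frac12\bar v^\top G\bar v+\sum_ih_i(\bar v_i)$. Given the inputs,
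$$
\mathbb E[\bar v^\top G\bar v\mid X_1,\dots,X_{2n}]=\bar g^\top G\bar g+\sum_iG_{ii}\operatorname{Var}(\bar v\mid x_i).
$$
Apply (B2), (B3) and $\operatorname{Var}(\bar v\mid x)\le\mathbb E[(\bar v-g)^2\mid x]$. We obtain events $E_n$, determined by the inputs and of probability tending to one, on which both Gram matrices are invertible and for which
$$
\limsup_n\mathbb E[J_n1_{E_n}]/n\le R^*+\varepsilon.\tag{9}
$$

Now let $G$ be the matrix of all $2n$ inputs. Put $\Lambda=\operatorname{diag}(\lambda(x_i))$ and $\tilde G=\Lambda^{-1/2}G\Lambda^{-1/2}$. Let $A$ be the set of indices with $G_{ii}\le2\sup\lambda$ and $\|S_i\|\le1$. By (B1), (B3) and exchangeability, $|A^c|=o_{\mathbb P}(n)$ and
$$
\|(\tilde G-I)_{AA}\|_F^2\le C\sum_i\big(|G_{ii}-\lambda(x_i)|+\min\{1,\|S_i\|^2\}\big)=o_{\mathbb P}(n).
$$
By eigenvalue interlacing, only $o_{\mathbb P}(n)$ eigenvalues of $\tilde G$ lie below $1-\varepsilon$. Let $U_n$ be the image under $\Lambda^{-1/2}$ of the span of their eigenvectors, with $U_n=\{0\}$ if $K$ is singular. This set satisfies condition (i) of Lemma A.2.

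For $v=(\hat f_n(X_i))_{i\le2n}$,
$$
\|\hat\theta\|^2\ge v^\top Gv\ge(1-\varepsilon)\min_{u\in U_n}\sum_{i\le2n}\lambda(x_i)(v_i-u_i)^2.
$$
Thus $V_n\le J_n/(1-\varepsilon)$ on $E_n$. Since $\varepsilon$ is arbitrary, (9) gives condition (ii). ∎

## Appendix D. Proof of Corollary 4.5

The excess error has the usual representation
$$
\mathsf{Excess}[f]=\mathbb E_{\mathsf P}\big[|\eta_r(x)|\,1\{\operatorname{sign}f(X)\ne\operatorname{sign}\eta_r(x)\}\big].\tag{10}
$$
In (a) we have $\eta_\omega=s\eta_r$. Since $\eta_r$ is integrable, the claim follows.

In (b) there are $r_+<1<r_-$ with $\chi(r_+)/r_+\ne\chi(r_-)/r_-$. Choose $\pi_+\in(0,1)$ with $\pi_+r_++(1-\pi_+)r_-=1$. Choose $q\in(0,1)$ with $q/(1-q)$ strictly between $r_-/r_+$ and $\chi(r_-)/\chi(r_+)$.

Let $\mathsf P(y=1\mid x)$ equal $q$ on a set of small positive measure. Elsewhere let it equal the constant that makes $\mathsf P(y=1)=\pi_+$. Then $\mathsf Q=r_y\mathsf P$ is a label shift of $\mathsf P$. On the chosen set, $\eta_\omega$ and $\eta_r$ are nonzero constants of opposite signs. The classifier learns the $\omega$-tilt, so the expectation of (10) stays bounded away from zero. ∎

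## Appendix E. Proof of Theorem 4.6

Put $q_y=\mathsf P(y\mid x)\omega(x,y)\in[1/B,B]$. Equation (3) reads
$$
q_+\psi(f^*/\omega_+)=q_-\psi(-f^*/\omega_-).\tag{11}
$$
One of these two values of $\psi$ is at least one, and the other is at most one. So both lie in $[B^{-2},B^2]$. Hence $|f^*|\le C\omega$ and $c\le yv^*/\omega\le C$ for both labels. The definition of $\psi$ gives
$$
\rho^*:=v^*-f^*=-h'(v^*),\qquad|\rho^*|\le C\omega.
$$

We have $h''(v)=(\alpha+1)(yv/\omega)^{-\alpha-2}$ and $\omega\ge1/B$. So there is $c_0\in(0,1]$ such that $c\le h''\le C$ within distance $2c_0$ of $v^*$. Put $\mathsf H(t)=\min\{t^2,|t|\}$. By convexity, there is $c_1>0$ with
$$
h(z+t)-h(z)-h'(z)t\ge c_1\mathsf H(t)\qquad\text{for all }t\text{ and all }|z-v^*|\le c_0.\tag{12}
$$
We also use the elementary inequality
$$
|et|\le\tfrac{c_1}2\mathsf H(t)+\tfrac{e^2}{2c_1}\qquad\text{for }|e|\le c_1/2.\tag{13}
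$$

Work on $\Omega$, with the constant in its definition small enough that $G_{ii}\in[1/2,2]$. Then $\|G-I\|_F^2\le C\mathcal E$.

*Step 1: the fitted values.* Let $v$ minimize $J(v)=\frac12v^\top Gv+\sum_{i\le m}h_i(v_i)$, and put $\rho=Gv$. Then $\rho_i=-h_i'(v_i)$. The gradient of $J$ at $v^*$ has entries
$$
e_i=(Gv^*)_i-\rho_i^*=(G_{ii}-1)\rho_i^*-G_{ii}\zeta_i.
$$
On $\Omega$ we may assume $|e_i|\le c_1/2$. Since $J(v)\le J(v^*)$, (12) and (13) give
$$
\sum_i\mathsf H(v_i-v_i^*)\le\|e\|^2/c_1^2\le C\mathcal E.\tag{14}
$$
In particular, the set $A=\{i:|v_i-v_i^*|>c_0\}$ has size at most $C\mathcal E$.

*Step 2: eliminating the exceptional coordinates.* Put $Z=G_{\cdot A}G_{AA}^{-1}G_{A\cdot}$ and $G'=G-Z$, with $Z=0$ if $A$ is empty. Both matrices are positive semidefinite, and the rows and columns of $G'$ indexed by $A$ vanish.

Since $Z\preceq G$ and $Z$ has rank at most $|A|$, comparing eigenvalues gives
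$$
\|Z\|_F^2\le2|A|+2\|G-I\|_F^2,\qquad\operatorname{tr}Z\le|A|+\|Z\|_F^2.
$$
Therefore the numbers $\delta_i=Z_{ii}+\sum_{j\ne i}(G'_{ij})^2$ satisfy
$$
\sum_i\delta_i\le C\mathcal E.\tag{15}
$$

*Step 3: leaving one example out.* Fix $i\notin A$ with $\omega_i\le2B$ and $\delta_i\le c_2$, where $c_2$ is a small constant. Then $|\rho_i-\rho_i^*|\le C|v_i-v_i^*|$ and $|\rho_i|\le C$.

Let $\hat f^{(i)}$ be the classifier (1) trained without example $i$. Its vector of values at all $m$ inputs minimizes $J-h_i$. Writing that vector as $v+\Delta$, we see that $\Delta$ minimizes
$$
\rho_i\Delta_i+\tfrac12\Delta^\top G\Delta+\sum_{j\ne i}\big(h_j(v_j+\Delta_j)-h_j(v_j)-h_j'(v_j)\Delta_j\big).
$$
Let $\Psi(t)$ be the minimum of this expression subject to $\Delta_i=t$. The function $\Psi$ is convex. Setting the other coordinates to zero gives
$$
\Psi(t)\le Q(t):=\rho_it+\tfrac12G_{ii}t^2.
$$
The quadratic $Q$ is minimized at $t_0=-\rho_i/G_{ii}$, and $|t_0|\le C$.

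For a lower bound, note that
$$
\Delta^\top G\Delta\ge\Delta^\top G'\Delta\ge G'_{ii}t^2+2t\sum_{j\notin A\cup\{i\}}G'_{ij}\Delta_j.
$$
Drop the nonnegative loss terms with $j\in A$, and apply (12) to the others. If $|t-t_0|\le1$, then $|tG'_{ij}|\le c_1/2$ by the choice of $c_2$. So (13) gives $\Psi(t)\ge Q(t)-C\delta_i$ on this interval.

By convexity, the minimizer of $\Psi$ is within $C\sqrt{\delta_i}$ of $t_0$. Since $f^*(x_i)=v_i^*-\rho_i^*$, we conclude that
$$
\big(\hat f^{(i)}(X_i)-f^*(x_i)\big)^2\le C\big(\mathsf H(v_i-v_i^*)+(G_{ii}-1)^2+\delta_i\big).
$$

*Step 4: averaging.* At most $C\mathcal E$ indices lie in $A$ or have $\delta_i>c_2$. Summing the last bound and using (14) and (15), we obtain on $\Omega$
$$
\sum_i1\{\omega_i\le2B\}\min\big\{1,(\hat f^{(i)}(X_i)-f^*(x_i))^2\big\}\le C\mathcal E.
$$
Given $X_i$, the label $y_i$ is independent of $\hat f^{(i)}$. By (2) and Markov's inequality, $\omega_i\le2B$ with conditional probability at least $1/2$. Taking expectations and using exchangeability proves the first claim.

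The function $\log\psi$ is Lipschitz on bounded sets, so (11) gives $|\eta_\omega|=|q_+-q_-|\le C\min\{1,|f^*|\}$. Where $\hat f_n$ and $f^*$ differ in sign, $|f^*|\le|\hat f_n-f^*|$. The second claim follows from (10) and Cauchy–Schwarz. ∎

## Appendix F. Proof of Theorem 4.7

**Upper bound.** We may assume that $n$ is large. The effective weights are $\omega_+=1/(2(1-\pi))$ and $\omega_-=1/(2\pi)$. Condition (2) holds with $2B^2$ in place of $B$.

Equation (11) becomes
$$
\log\psi(-2\pi f^*)-\log\psi(2(1-\pi)f^*)=\log(p_+/p_-).
$$
For each $\pi\in[0,1/2]$, the left side is a bijection of $\mathbb R$ with positive derivative in $f^*$. It is jointly smooth in $(f^*,\pi)$. By the implicit function theorem and compactness, $f^*$ has $\beta$-Hölder norm at most $C$, uniformly in $\pi$.

Put $J=\lceil n_{\min}^{1/(2\beta+d)}\rceil$, and divide $[0,1]^d$ into $k=J^d$ equal cubes. Our assumption gives $n_{\min}/k\ge c\log^2n$. Let $\phi(x)$ list, cube by cube, a Lebesgue-orthonormal basis of the piecewise polynomials of degree at most $\lceil\beta\rceil-1$. Then $\|\phi(x)\|^2\le Ck$. We use the kernel
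$$
\phi(x)\cdot\phi(x')+\prod_{j=1}^d(1-n^3|x_j-x'_j|)_+ .
$$
The second term has a nonnegative Fourier transform that is positive almost everywhere. It is therefore strictly positive definite, and $\hat f_n$ interpolates almost surely.

Let $\Phi$ be the matrix with rows $\phi(x_i)$, $i\le m=n+1$. Let $\Omega_0$ be the event that:

- the inputs are $n^{-3}$-separated in the maximum norm;
- each cube contains at most $Cn/k$ inputs;
- $\Phi^\top\Phi\succeq cnI$.

The density of $\mu$ lies in $[1/B,B]$. A union bound and the scalar and matrix Chernoff inequalities [21] give $\mathbb P(\Omega_0^c)\le C/n+Cke^{-cn/k}\le C/n$.

On $\Omega_0$ we have $K=I+\Phi\Phi^\top$, so
$$
I-G=\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top.
$$
The entries of this matrix are at most $Ck/n$ in absolute value, and they vanish between different cubes. Therefore
$$
|S_{ij}|\le Ck/n,\qquad\|S_i\|^2\le Ck/n,\qquad\sum_j|G_{ij}|\le C,\qquad\omega_i|G_{ii}-1|\le Ck/n_{\min}.
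$$

By Taylor's theorem, $f^*=\theta\cdot\phi+e$ with $\|\theta\|\le C$ and $\|e\|_\infty\le CJ^{-\beta}$. Since $G\Phi\theta=\Phi(I+\Phi^\top\Phi)^{-1}\theta$,
$$
|(Gf^*)_i|\le C\big(J^{-\beta}+\sqrt k/n\big).
$$

Now $\zeta_i=S_i\cdot\rho^*-(Gf^*)_i/G_{ii}$. Given the inputs, the variables $\rho_j^*$ are independent and centered. They are bounded by $C/\pi$, and their variances are at most $C\,\mathbb E[\omega^2\mid x_j]\le C/\pi$. So the variance of $S_i\cdot\rho^*$ and the size of each of its summands are at most $Ck/n_{\min}$.

Let $\Omega$ be the part of $\Omega_0$ on which the condition of Theorem 4.6 holds. Bernstein's inequality and a union bound give $\mathbb P(\Omega^c)\le C/n+Cne^{-cn_{\min}/k}\le C/n$. The bounds above also give
$$
\frac1m\mathbb E[\mathcal E1_\Omega]\le C\big(J^{-2\beta}+k/n_{\min}\big)\le Cn_{\min}^{-2\beta/(2\beta+d)}.
$$
Theorem 4.6 proves the upper bound.

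**Lower bound.** Fix a nonzero smooth function $\varphi$ with integral zero and support inside $(0,1)^d$. Let $z_j$ be the lower corner of cube $j$. For $s\in\{\pm1\}^k$ take
$$
p_+\equiv1,\qquad p_-(x)=1+c_0J^{-\beta}\sum_js_j\,\varphi(J(x-z_j)).
$$
For small $c_0$ these problems belong to $\mathcal P$.

Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $Cc_0^2n_{\min}J^{-2\beta-d}\le1/2$. It also reverses the Bayes rule on the corresponding cube. For any classifier, the two excess errors on that cube sum to at least $cJ^{-\beta-d}$. Assouad's argument [6] and Pinsker's inequality give a worst-case expected excess error of at least $ckJ^{-\beta-d}=cJ^{-\beta}$. ∎
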